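# Doubly Robust Estimation in Continuous Time When Either Nuisance Process Is Markov: Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic theory for doubly robust estimators in continuous time assumes either a correct working model or a negligible cross integral of nuisance errors. We determine what is achievable without these assumptions when the confounder is a $d$-dimensional Brownian motion with unknown drift. The drift, the failure hazard and the censoring hazard are only bounded and measurable. Suppose that either the event process or the censoring process depends on the confounder through its current value, while the other may depend on its entire history. Then the minimax rate for the marginal failure probability is $n^{-1/2}+n^{-2/(d+2)}$, and one estimator attains it without knowing which case holds. If the event process is known to be the Markov one, the rate is $n^{-1/2}+n^{-4/(d+2)}$. In that model, root-$n$ estimation is possible exactly when $d\le6$, and uniformly valid Wald inference exactly when $d\le5$. Upper and lower bounds agree up to constants in every dimension.

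## 1. Introduction

Doubly robust estimators are a standard way to adjust for censoring that depends on a time-varying confounder (Robins and Rotnitzky, 1992). They combine a prediction process $H$ with a weight process $Q$, and their estimating function is unbiased if either is correct. Ying (2023) formulated a general continuous-time class of such estimators and isolated its main difficulty. The bias is a cross integral $\mathbb E\int(\hat H-H)\,d(\hat Q-Q)$, whose obvious bound involves a total variation error that need not vanish.

Existing results deal with this term through conditions on the nuisance estimators, such as asymptotic linearity, smoothness, or negligibility of the integral itself (Ying, 2023; Rytgaard et al., 2022; Wang et al., 2024; Westling et al., 2024). They do not identify the data-generating laws under which good estimation is possible. For baseline confounders the answer is discouraging. Without smoothness there is no uniformly consistent estimator (Robins and Ritov, 1997), and root-$n$ estimation requires average Hölder smoothness at least $d/4$ (Robins et al., 2009).

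In this paper we answer the question for diffusing confounders, a classical model for physiological markers (Woodbury and Manton, 1977). We impose no smoothness on the drift or the hazards. The rate is determined by which of the two processes may remember the past.

| What is known to be Markov | Minimax rate | Root-$n$ possible |
|---|---|---|
| The event process, or both | $n^{-1/2}+n^{-4/(d+2)}$ | iff $d\le6$ |
| The censoring process | $n^{-1/2}+n^{-2/(d+2)}$ | iff $d\le2$ |
| At least one, unspecified | $n^{-1/2}+n^{-2/(d+2)}$ | iff $d\le2$ |
| Neither | $1$ | never |

The main challenge is that the drift and the hazards cannot themselves be estimated uniformly well in $L^2$, and that $H$ typically has infinite variation. We write the cross integral as the bilinear form of a parabolic operator. We then show that this operator can be estimated in operator norm although its coefficients cannot.

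Our bias corrections follow the higher-order influence functions of Robins et al. (2008) and Liu et al. (2017), with separate training folds as in Newey and Robins (2018). Weights that depend only on the current state were used in discrete time by Kallus and Uehara (2020). Mou (2025, 2026) showed that ellipticity benefits value function estimation for diffusions. Those papers do not treat dependent censoring.

Section 2 introduces the estimating equations. Section 3 treats model double robustness, and Section 4 treats rate double robustness and efficiency. Section 5 concludes. Proofs are in the Appendix.

## 2. Estimating Equations with a Diffusing Confounder

### 2.1 General Class of Estimating Equations

The confounder $L(t)$, $0\le t\le1$, takes values in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and satisfies
$$dL(t)=b_t\,dt+dW(t),$$
where $W$ is a standard Brownian motion. Given the path, the failure time $T$ and the censoring time $C$ are independent, with hazards $\lambda_t$ and $c_t$. The processes $b,\lambda,c$ are progressively measurable functionals of the history $\bar L(t)$.

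Let $X=\min(T,C,1)$ and $Z=(X,L(X))$. Let $\Delta_T,\Delta_C$ indicate observed failure and observed censoring before time 1, with counting processes $N_T,N_C$. We observe $n$ independent copies of $\mathcal O=(X,\bar L(X),\Delta_T,\Delta_C)$. The target is $\theta=\mathbb P(T\le1)$.

**Assumption 1 (Boundedness).** For a known $\Lambda\ge1$, we have $|b_t|,\lambda_t,c_t\le\Lambda$. The density $\nu$ of $L(0)$ is $\Lambda$-Lipschitz, with values in $[1/\Lambda,\Lambda]$.

Let $\mathcal P$ be the set of such laws. Write $\Omega=[0,1]\times\mathbb T^d$, with $L^2$ pairing $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_0$. Inside an integral along a path, a function on $\Omega$ is evaluated at $(t,L(t))$.

The space $W_p^{1,2}$ consists of functions with one time derivative and two space derivatives in $L^p(\Omega)$. Its subspaces $\mathcal F_p$ and $\mathcal V_p$ contain the functions vanishing at $t=1$ and at $t=0$, respectively. Put $\mathcal F=\bigcap_{p<\infty}\mathcal F_p$ and $\mathcal V=\bigcap_{p<\infty}\mathcal V_p$.

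For $f\in\mathcal F$, let $H(t)=N_T(t)+\{1-N_T(t)\}f(t,L(t))$, and consider
$$\Xi(H,Q)=H(0)+\int_0^XQ(t)\,dH(t).\tag{1}$$
This is the form studied by Ying (2023), integrated by parts so that it makes sense as an Itô integral.

### 2.2 Examples and Importance

**Example 1 (Cumulative weights).** Take $Q(t)=\exp\int_0^tc'\,ds$ for a bounded function $c'$ on $\Omega$. Then (1) is the usual augmented inverse probability weighted function
$$\Xi_1(f,c')=\Delta_TQ(X)+\int_0^XQf\,(dN_C-c'\,dt).\tag{2}$$
This expression makes sense for every bounded $f$.

**Example 2 (Current-state weights).** Take $Q(t)=1+v(t,L(t))$ with $v\in\mathcal V$. Write $D=-\partial_t-\frac12\nabla^2$ and $D^*=\partial_t-\frac12\nabla^2$, where $\nabla^2$ is the Laplacian. Then (1) is
$$\Xi_2(f,v)=\Delta_T+\Delta_Cf(Z)+\Delta_Tv(Z)-a_{\mathcal O}(v,f),$$
where
$$a_{\mathcal O}(v,f)=\int_0^XvDf\,dt-\int_0^Xv\nabla f\cdot dL+\Delta_T(vf)(Z).$$

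To compute its mean, define densities $r,J,\mu_T,\mu_C$ on $\Omega$ by
$$\langle r,g\rangle=\mathbb E\int_0^Xg\,dt,\quad \langle J,g\rangle=\mathbb E\int_0^Xg\,dL,\quad \langle\mu_T,g\rangle=\mathbb E\Delta_Tg(Z),\quad \langle\mu_C,g\rangle=\mathbb E\Delta_Cg(Z).$$
They satisfy $|J|,\mu_T,\mu_C\le\Lambda r$. We have $\mathbb Ea_{\mathcal O}(v,f)=\langle v,Af\rangle$, where
$$Af=rDf-J\cdot\nabla f+\mu_Tf.$$
Lemma 1 shows that $A$ and its adjoint $A^*$ are invertible. For every law in $\mathcal P$ we may therefore define
$$h=A^{-1}\mu_T\in\mathcal F,\qquad q=(A^*)^{-1}\mu_C\in\mathcal V,\qquad \bar c=\mu_C/r.$$

### 2.3 Why does memory matter intuitively?

Cut $\Omega$ into $K^{d+2}$ cells of duration $K^{-2}$ and side $K^{-1}$. Random fluctuations of a hazard across these cells are undetectable once $K^{d+2}\gg n^2$. A path visits about $K^2$ cells, so its cumulative hazard fluctuates by only $K^{-1}$.

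A Markov event process responds to this fluctuation at second order, which changes $\theta$ by $K^{-2}$. An event process with memory can record the fluctuation and react to its sign, which changes $\theta$ by $K^{-1}$. Taking $K=n^{2/(d+2)}$ suggests the two rates.

## 3. Model Double Robustness

This section treats the union of two nonparametric models.

### 3.1 Assumptions

**Assumption 2 (Markov event process).** For some measurable functions, $b_t=b(t,L(t))$ and $\lambda_t=\lambda(t,L(t))$.

**Assumption 3 (Markov censoring).** For some measurable function, $c_t=c(t,L(t))$.

Let $\mathcal P_H$ and $\mathcal P_Q$ be the subsets of $\mathcal P$ satisfying Assumptions 2 and 3, respectively.

On $\mathcal P_H$, the equation $Ah=\mu_T$ reads $Dh-b\cdot\nabla h=\lambda(1-h)$. By Itô's formula the associated $H$ is a martingale with mean $\theta$. Hence $\mathbb E\Xi_1(h,c')=\theta$ for every $c'$. On $\mathcal P_Q$ we have $\bar c=c$, and (2) gives $\mathbb E\Xi_1(f,\bar c)=\theta$ for every $f$.

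### 3.2 Main Result

Let $\mathcal R_n(\mathcal M)=\inf_{\hat\theta}\sup_{P\in\mathcal M}\mathbb E_P|\hat\theta-\theta(P)|$, with randomized estimators allowed. Constants in $\lesssim$ and $\asymp$ depend only on $d$, $\Lambda$ and any fixed exponents.

**Theorem 1.** For every $d\ge1$,
$$\mathcal R_n(\mathcal P_H\cup\mathcal P_Q)\asymp\mathcal R_n(\mathcal P_Q)\asymp n^{-1/2}+n^{-2/(d+2)},\qquad \mathcal R_n(\mathcal P)\asymp1.$$

### 3.3 Discussion and Implications

The estimator is built from (2) in Appendix A.3. It is model doubly robust, with Markov assumptions in place of Cox or additive working models. For one or two markers it is uniformly root-$n$ consistent.

Protection against a failure of Assumption 3 costs nothing in rate, since the union is no harder than $\mathcal P_Q$. Protection against a failure of Assumption 2 has a polynomial cost for every $d\ge3$, as Theorem 2 will show. The last assertion of Theorem 1 is the Robins–Ritov phenomenon, included for comparison.

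## 4. Rate Double Robustness and Efficiency

We now work on $\mathcal P_H$, where censoring may depend on the whole history.

### 4.1 A Product Bound for the Cross Integral

For $\alpha=(l,k)$, with $l$ odd and positive and $k\in\mathbb Z^d$, put $\omega_\alpha=\max(l^{1/2},|k|_\infty)$ and
$$e^F_\alpha=\sqrt2\cos(\pi lt/2)e^{2\pi ik\cdot x},\qquad e^V_\alpha=\sqrt2\sin(\pi lt/2)e^{2\pi ik\cdot x}.$$
Each family is an orthonormal basis of $L^2(\Omega)$. Define spaces $F^s$ and $V^s$ by the norm $\|g\|_s^2=\sum_\alpha\omega_\alpha^{2s}|g_\alpha|^2$, using coefficients in the respective basis. Then $F^2=\mathcal F_2$ and $V^2=\mathcal V_2$, and negative indices give the dual spaces.

Optional stopping gives $\theta=\langle\mu_T,1\rangle+\langle\mu_C,h\rangle$. Consequently, by Lemma 1,
$$\theta-\mathbb E\Xi_2(f,v)=\langle q-v,A(h-f)\rangle,\qquad |\langle q-v,A(h-f)\rangle|\lesssim\|q-v\|_1\|h-f\|_1.\tag{3}$$
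Thus one derivative in space and half a derivative in time replace total variation.

### 4.2 Estimator Construction and Cross-Fitting

If $d<5$, append independent stationary Brownian coordinates to make $d=5$. This leaves $\theta,h,q$ unchanged. Set $\epsilon=n^{-1/(d+2)}$. Split the sample into five equal folds, discarding any remainder, and write $\mathbb P_0,\dots,\mathbb P_4$ for the fold averages.

From fold 0, Lemma 3 selects a pilot law $\hat P\in\mathcal P$, with associated $\hat A,\hat h,\hat q$. Define
$$B=\hat A-A,\qquad \xi=\mu_T-A\hat h,\qquad \zeta=\mu_C-A^*\hat q.$$
By (3), the bias to be removed is $\langle\zeta,A^{-1}\xi\rangle$. Fold $i$ supplies unbiased estimates of these three objects:
$$\begin{aligned}
\xi_i(v)&=\mathbb P_i\{\Delta_Tv(Z)-a_{\mathcal O}(v,\hat h)\},\\
\zeta_i(f)&=\mathbb P_i\{\Delta_Cf(Z)-a_{\mathcal O}(\hat q,f)\},\\
(B_if)(v)&=\langle v,\hat Af\rangle-\mathbb P_ia_{\mathcal O}(v,f).
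\end{aligned}$$

Fix a smooth even $\chi:\mathbb R\to[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $S_K^F$ and $S_K^V$ multiply the coefficients in the respective basis by $\chi(l/K^2)\prod_i\chi(k_i/K)$. Put $R_K=S_K^F\hat A^{-1}S_K^V$. With $\eta=(d+4)^{-2}$, choose
$$K_2=\epsilon^{-2},\qquad K_3=\epsilon^{-3/2-\eta},\qquad K_4=\epsilon^{-1-\eta}.$$
Using $R=R_{K_j}$ in $U_j$, define
$$U_2=\zeta_1(R\xi_2),\qquad U_3=\zeta_1(RB_3R\xi_2),\qquad U_4=\zeta_1(RB_4RB_3R\xi_2),$$
$$\tilde\theta=\mathbb P_1\Xi_2(\hat h,\hat q)+U_2+U_3+U_4.$$
The estimator $\hat\theta_H$ is the average of $\tilde\theta$ over the five cyclic permutations of the folds, clipped to $[-1,2]$.

### 4.3 Main Result

**Theorem 2.**

(a) For every $d\ge1$,
$$\mathcal R_n(\mathcal P_H)\asymp\mathcal R_n(\mathcal P_H\cap\mathcal P_Q)\asymp n^{-1/2}+n^{-4/(d+2)},$$
and $\hat\theta_H$ attains this rate.

(b) If $d\le5$, then $\hat\theta_H-\theta=n^{-1}\sum_i\varphi(\mathcal O_i)+o_P(n^{-1/2})$ uniformly over $\mathcal P_H$, where
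$$\varphi=\Xi_2(h,q)-\theta=h(0,L(0))-\theta+\int_0^X(1+q)\{\nabla h\cdot dW+(1-h)(dN_T-\lambda\,dt)\}.$$

(c) There exist an estimator $\hat\theta$ and numbers $s_P>0$ such that
$$\sup_{P\in\mathcal P_H:\,\lambda\ge1/4}\ \sup_z\big|P\{\sqrt n(\hat\theta-\theta)\le zs_P\}-\Phi(z)\big|\to0$$
if and only if $d\le5$. Here $\Phi$ is the standard normal distribution function.

The three parts of $\varphi$ are scores for perturbations of $\nu$, $b$ and $\lambda$. So $\varphi$ is the efficient influence function at laws in the interior of the model's constraints.

## 5. Discussion

For a diffusing confounder, a Markov assumption on one nuisance process can replace all smoothness assumptions on the drift and hazards. The two processes enter the estimating equation symmetrically, but the two Markov assumptions have different statistical value. Knowing that the event process is Markov doubles the nonparametric exponent. Once that is known, Markov censoring brings no further gain in rate.

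The results assume continuous observation, identity diffusion matrix, a periodic state space and a Lipschitz initial density. The pilot is a minimum distance estimator over a large finite set, and we make no claim about computation. State-dependent diffusion matrices and discretely observed confounders are not covered.

## Appendix A. Proofs

All bounds are uniform over $\mathcal P$, and we may take $n$ large. We write $a\lessapprox a'$ if, for every $\gamma>0$, $a\le\kappa_\gamma n^\gamma a'$. Dyadic means $K\in\{1,2,4,\dots\}$. For dyadic $K$, let $\Pi_K$ average over the cells of Section 2.3.

We use the following standard facts (Ladyženskaja et al., 1968).

- For $1<p<\infty$, the maps $D:\mathcal F_p\to L^p$ and $D^*:\mathcal V_p\to L^p$ are isomorphisms.
- For $p>d+2$, functions in $W^{1,2}_p$ are Lipschitz for the parabolic distance $|t-t'|^{1/2}+|x-x'|$.
- $\|F\|_{L^{2+4/d}}\lesssim\sup_t\|F(t,\cdot)\|_{L^2}+\|\nabla F\|_0$.

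### A.1 Analytic Preliminaries

**Lemma 1.**

(a) The density of $L(t)$ and the function $r$ are $\asymp1$. For every $\gamma<1$ and $p<\infty$, the parabolic $\gamma$-Hölder norm of $r$ and $\|\nabla r\|_{L^p}$ are $\lesssim1$.

(b) The adjoint of $A$ is $A^*v=rD^*v+(J-\nabla r)\cdot\nabla v-\mu_Cv$.

(c) For $2\le p<\infty$, the maps $A:\mathcal F_p\to L^p$ and $A^*:\mathcal V_p\to L^p$ are isomorphisms, with uniform bounds. So are $A:F^s\to V^{s-2}$ and $A^*:V^s\to F^{s-2}$ for $s=0,1,2$.

(d) We have $0\le h\le1-e^{-\Lambda}$, and $\nabla h,Dh,q,\nabla q$ are uniformly bounded.

*Proof.* (a) Given $L(0)$, the lift of $L$ to $\mathbb R^d$ has the marginals of a Markov diffusion with bounded measurable drift and identity diffusion matrix (Gyöngy, 1986). These have two-sided Gaussian bounds (Aronson, 1968). Integrating against $\nu$ bounds the density above and below. The same follows for $r$, since $\mathbb P(X>t\mid L)\ge e^{-2\Lambda}$ for $t<1$. In particular, Itô's formula extends by approximation to $W_p^{1,2}$ for $p>d+2$.

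Taking expectations in Itô's formula gives, weakly,
$$D^*r=-\operatorname{div}J-\mu_T-\mu_C,\qquad r(0,\cdot)=\nu.\tag{4}$$
The fields $J,\mu_T,\mu_C$ are bounded. Duhamel's formula and the heat kernel bounds give the Hölder estimate. The $L^p$ estimate for $D^*$ gives the gradient bound.

(b) Integrate by parts and use (4). There are no boundary terms, because $vf$ vanishes at $t=0$ and $t=1$.

(c) We have $A/r=D+\beta\cdot\nabla+\beta_0$, with $\beta_0$ bounded and $\beta$ bounded in every $L^p$, $p<\infty$. The same holds for $A^*/r$ with $D^*$. The heat kernel and its gradient belong to $L^a(\Omega)$ for $a<(d+2)/(d+1)$. After multiplication by $e^{-\kappa t}$, their norms tend to zero as $\kappa\to\infty$. By the inequalities of Young and Hölder, $(\beta\cdot\nabla+\beta_0)D^{-1}$ therefore has norm at most $1/2$ on $L^p$ with a suitable exponential weight in time. A Neumann series inverts $A$, and likewise $A^*$.

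The case $p=2$ is the case $s=2$. Duality gives $s=0$, and interpolation between weighted $\ell^2$ spaces gives $s=1$.

(d) By the Feynman–Kac formula, $h$ is the killing probability for drift $J/r$ and killing rate $\mu_T/r$. The other bounds follow from (c) and $Ah=\mu_T$. ∎

The next lemma uses the heat equation to rewrite a time integral, a device going back to Zvonkin (1974).

**Lemma 2.** Let $g\in L^2(\Omega)$ and $G_t=\int_0^tg\,ds$. Let $\tau$ be a fixed time or $X$.

(a) If $g=g_0+\operatorname{div}g_1$ and $1/a=1/2+1/(d+2)$, then $\mathbb EG_\tau^2\lesssim\|g_0\|_{L^a}^2+\|g_1\|_0^2$.

(b) If $\Pi_Kg=0$, then $\mathbb EG_\tau^2\lesssim K^{-2}\|g\|_0^2$.

*Proof.* Given $L$, the law of $X$ has density at most $2\Lambda$ on $[0,1)$ and an atom at 1. It thus suffices to treat fixed times.

(a) Truncating $g$, take $\tau=1$. With $F=D^{-1}g$, Itô's formula gives
$$G_1=F(0,L(0))+\int_0^1\nabla F\cdot dL.$$
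Hence $\mathbb EG_1^2\lesssim e^2$, where $e=\sup_t\|F(t,\cdot)\|_{L^2}+\|\nabla F\|_0$. Multiply $DF=g$ by $F$ and integrate. The conjugate exponent of $a$ is $2+4/d$, so $e^2\lesssim(\|g_0\|_{L^a}+\|g_1\|_0)e$.

(b) An incomplete time slab contributes at most a constant times $K^{-2}\|g\|_0^2$, by Cauchy–Schwarz. We may therefore again truncate and take $\tau=1$.

For each spatial cube $I$ of side $1/K$, choose a smooth bump $\phi_I$ supported in $I$, with average one over $I$, $|\phi_I|\lesssim1$ and $|\nabla\phi_I|\lesssim K$. Let $g_I(t)$ be the average of $g(t,\cdot)$ over $I$, and put
$$F(t,x)=\sum_I\phi_I(x)\int_0^tg_I(s)\,ds.$$
Then $F$ vanishes when $t$ is a multiple of $K^{-2}$, so $\|\nabla F\|_0\lesssim K^{-1}\|g\|_0$.

At each time, $g-\partial_tF$ has mean zero on every cube. By Poincaré's inequality and duality it equals $\operatorname{div}g_1$, with $\|g_1\|_0\lesssim K^{-1}\|g\|_0$. Thus $g=\operatorname{div}(g_1-\frac12\nabla F)-DF$. Apply (a) to the first term, and use $\int_0^1DF\,dt=\int_0^1\nabla F\cdot dL$ for the second. ∎

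In particular, a cell $I$ at scale $K$ satisfies
$$\mathbb E\Big(\int_0^1\mathbb 1_I\,dt\Big)^2\lesssim|I|^{2/a}=|I|K^{-2}.\tag{5}$$

### A.2 The Pilot and the Sampling Errors

Here $d\ge2$, $\epsilon=n^{-1/(d+2)}$, and every fold has size $\asymp n$.

The two bases extend functions by reflection to $(\mathbb R/4\mathbb Z)\times\mathbb T^d$. On these extensions, $S_K^F$ and $S_K^V$ are convolution with one kernel $\psi_K$, the periodization of a rescaled Schwartz function. It satisfies
$$\|\psi_K\|_{L^1}\lesssim1,\qquad\|\psi_K\|_\infty\lesssim K^{d+2},\qquad\|\nabla\psi_K\|_{L^1}\lesssim K,\qquad\|\partial_t\psi_K\|_{L^1}\lesssim K^2.$$
Hence $R_K$ and $R_K^*$ obey the same upper bounds as the inverses in Lemma 1(c), uniformly in $K$. Write $\hat A^{-1}-R_K=(1-S_K^F)\hat A^{-1}+S_K^F\hat A^{-1}(1-S_K^V)$. The cases $s=2$ and $s=0$ of that lemma give
$$\|(\hat A^{-1}-R_K)g\|_0\lesssim K^{-2}\|g\|_0.\tag{6}$$
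The lemma also gives $\|\xi\|_{L^p}+\|\zeta\|_{L^p}\lesssim1$ for every $p<\infty$.

**Lemma 3.** From one fold we can select $\hat P$ in a finite subset of $\mathcal P$ such that, with probability at least $1-1/n$,
$$\|Bf\|_{-1}\lessapprox\epsilon\|f\|_1,\qquad\|Bf\|_0\lessapprox\epsilon\|f\|_2+\|f\|_1,\qquad\|\xi\|_{-1}\lessapprox\epsilon.$$
The same bounds hold for $B^*$ and $\zeta$, with the $F$ and $V$ spaces exchanged.

*Proof. Selection.* Fix a dyadic $K_0\asymp1/\epsilon$. Consider the following statistics.

- For each cell $I$ at scale $K_0$, take $K_0^{-d/2}|I|^{-1}\int_0^X\mathbb 1_I\,dt$.
- For each dyadic $K\le K_0$ and each $z$ in a grid of mesh $n^{-2}$ on the extended torus, put $g=K^{-(d+2)/2}\psi_K(z-\cdot)$. Take $\Delta_Tg(Z)$, $\Delta_Cg(Z)$ and the coordinates of $\int_0^Xg\,dL$.

There are polynomially many statistics. Their second moments are bounded, by (5) and the kernel bounds. Medians of means over a sufficiently large multiple of $\log n$ blocks estimate all their expectations within $O(\sqrt{\log n/n})$, with probability at least $1-1/n$.

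Take a finite subset of $\mathcal P$ whose vectors of expectations form an $n^{-1/2}$-net in the maximum norm. Let $\hat P$ be a member nearest to the estimates. Write $\delta$ for the difference between a pilot field and the true field, extended by zero outside $\Omega$.

The cell averages of $\delta r$ are $O(\epsilon\sqrt{\log n})$. By Lemma 1(a), $\|\delta r\|_\infty\lessapprox\epsilon$. Put $\tilde J=J-\frac12\nabla r$. For every $\gamma>0$, every dyadic $K$, and $g\in\{\delta\tilde J,\delta\mu_T,\delta\mu_C\}$, we claim that
$$\|\psi_K*g\|_\infty\le\kappa_\gamma\min(n^\gamma\epsilon K,K^\gamma).\tag{7}$$
For $\delta J,\delta\mu_T,\delta\mu_C$, this follows from boundedness and from $K^{(d+2)/2}n^{-1/2}\lesssim\epsilon K$ when $K\le K_0$. The derivative bounds on $\psi_K$ extend the estimate off the grid. For $\nabla\delta r$, move the gradient to the kernel to get the first bound. Use $\|\nabla\delta r\|_{L^p}\lesssim1$ with large $p$ to get the second. It follows that
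$$\sum_{K\text{ dyadic}}K^{-1}\|\psi_{2K}*g\|_\infty\lessapprox\epsilon.\tag{8}$$

*The operator bound.* Apply Lemma 1(b) to both laws. It gives
$$\langle v,Bf\rangle=\tfrac12\int_\Omega\delta r\,\nabla v\cdot\nabla f+e(v,f),$$
where $e$ has two expressions:
$$\begin{aligned}
e(v,f)&=\int_\Omega v\,(-\delta r\,\partial_tf-\delta\tilde J\cdot\nabla f+\delta\mu_Tf)\\
&=\int_\Omega f\,(\delta r\,\partial_tv+\delta\tilde J\cdot\nabla v-\delta\mu_Cv).
\end{aligned}\tag{9}$$
The gradient term is $\lessapprox\epsilon\|v\|_1\|f\|_1$. For $e$, we use a paraproduct decomposition (Bony, 1981), always placing the derivative on the factor of lower frequency.

Take $v$ and $f$ with finite expansions. For dyadic $K$, let a subscript $K$ retain the frequencies $K/2<\omega_\alpha\le K$. Then
$$e(v,f)=\sum_Ke(v_K,f_{\le K})+\sum_Ke(v_{<K},f_K).$$
Use the first line of (9) for the first sum. By Schur's test, its time derivative terms are bounded by a constant times
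$$\|\delta r\|_\infty\sum_{K'\le K}\frac{K'}K\|v_K\|_1\|f_{K'}\|_1\lessapprox\epsilon\|v\|_1\|f\|_1.$$
The products $v_K\nabla f_{\le K}$ and $v_Kf_{\le K}$ are unchanged by convolution with $\psi_{2K}$. Their $L^1$ norms on the extended torus are $\lesssim K^{-1}\|v\|_1\|f\|_1$. So (8) bounds the remaining terms. The second line of (9) treats the second sum identically. Therefore
$$|\langle v,Bf\rangle|\lessapprox\epsilon\|v\|_1\|f\|_1.$$

*The other bounds.* By (8), $\delta\mu_T$ and $\delta\mu_C$ have norm $\lessapprox\epsilon$ in both spaces of index $-1$. Now use $\xi=B\hat h-\delta\mu_T$ and $\zeta=B^*\hat q-\delta\mu_C$.

The $L^2$ bound on $Bf$ follows from the formula for $A$. The formula for $B^*v$ has one extra term. By the Hölder and Sobolev inequalities, for any small $\gamma>0$,
$$\|\nabla\delta r\cdot\nabla v\|_0\lesssim\|v\|_{1+\gamma}\le\epsilon^{-\gamma}(\|v\|_1+\epsilon\|v\|_2).\qquad∎$$

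Until Section A.5, we condition on a pilot satisfying Lemma 3. The exceptional event adds $O(1/n)$ to the risk of a clipped estimator. If $\Upsilon$ is $\hat A^{-1}$ or $R_K$, induction gives, for each fixed $i$,
$$\|(B\Upsilon)^i\xi\|_{-1}\lessapprox\epsilon^{i+1},\qquad\|(B\Upsilon)^i\xi\|_0\lessapprox\epsilon^i.\tag{10}$$
The same holds for $(B^*\Upsilon^*)^i\zeta$.

**Lemma 4.** Let $\xi',\zeta',B'$ be centred fold estimates from distinct folds. Let $R=R_K$, with $2\le K\le n$, and let $f\in\mathcal F$ and $v\in\mathcal V$ be nonrandom.

(a) $\mathbb E|\xi'(v)|^2\lesssim\|v\|_0^2/n$ and $\mathbb E|\zeta'(f)|^2\lesssim\|f\|_0^2/n$.

(b) $\mathbb E\|R\xi'\|_s^2\lesssim K^{d-2+2s}/n$ for $s=0,1,2$, with an extra factor $\log K$ if $d=2$ and $s=0$.

(c) $\mathbb E|(B'f)(v)|^2\lesssim\|v\|_\infty^2\|f\|_2^2/n$.

(d) If $f$ has frequencies $\omega_\alpha\le2K$, then $\mathbb E\|RB'f\|_s^2\lessapprox K^{d-2+2s}\|f\|_1^2/n$ for $s=1$. This also holds for $s=0$ if $d\ge5$.

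(e) $\mathbb E|(B'R\xi')(v)|^2\lessapprox K^d\|v\|_0^2/n^2$.

*Proof.* (a) The first bound holds because $\hat h,\nabla\hat h,D\hat h$ are bounded. For the second, Itô's product rule gives
$$a_{\mathcal O}(\hat q,f)=\int_0^Xf\nabla\hat q\cdot dL+\int_0^X\{fD^*\hat q+\operatorname{div}(f\nabla\hat q)\}\,dt-\Delta_C(\hat qf)(Z).$$
Apply Lemma 2(a), noting that $\|fD^*\hat q\|_{L^a}\le\|f\|_0\|D^*\hat q\|_{L^{d+2}}$.

(b) All sums over $\alpha$ below are restricted to $\omega_\alpha\le2K$. For a linear functional $\ell$, we have $\ell(R\xi')=\xi'(R^*\ell)$ and $\|R^*\ell\|_0\lesssim\|S_K^F\ell\|_{-2}$. By (a),
$$\mathbb E|\ell(R\xi')|^2\lesssim n^{-1}\sum_\alpha\omega_\alpha^{-4}|\ell(e_\alpha^F)|^2.\tag{11}$$
Apply this to each coefficient, and use $\#\{\alpha:\omega_\alpha\le K\}\asymp K^{d+2}$.

(c) Let $g_k(t)$ denote the spatial Fourier coefficients of $g$. Put $\langle k\rangle=1+|k|$ and $[g]^2=\sum_k\langle k\rangle^{-2}\int_0^1|g_k|^2dt$. Lemma 2(a) gives
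$$\mathbb E|a_{\mathcal O}(v,f)|^2\lesssim\|vf\|_0^2+\|v\nabla f\|_0^2+[vDf]^2.\tag{12}$$
Since $[g]\le\|g\|_0$, part (c) follows.

(d) By Lemma 1(c) and (12),
$$\mathbb E\|RB'f\|_s^2\lesssim n^{-1}\sum_\alpha\omega_\alpha^{2s-4}\{\|f\|_1^2+[e^V_\alpha Df]^2\}.$$
In the stated cases,
$$\sup_{k'}\sum_{\alpha=(l,k)}\omega_\alpha^{2s-4}\langle k+k'\rangle^{-2}\lessapprox K^{d-4+2s}.$$
For $s=1$, this follows from $\sum_l\omega_\alpha^{-2}\lesssim\log K$ and $\sum_k\langle k+k'\rangle^{-2}\lessapprox K^{d-2}$. For $s=0$, use $\sum_l\omega_\alpha^{-4}\lesssim\langle k\rangle^{-2}$ and Cauchy–Schwarz in $k$. Finally, $\|Df\|_0\lesssim K\|f\|_1$.

(e) Condition on $B'$ and apply (11), then (12). The required moment is at most a constant times
$$n^{-2}\|v\|_0^2\Big\{\sum_\alpha\omega_\alpha^{-2}+\sup_{k'}\sum_\alpha\langle k+k'\rangle^{-2}\Big\}\lessapprox n^{-2}K^d\|v\|_0^2.\qquad∎$$

Put $f_1=R\xi_2$, $f_2=RB_3f_1$ and $f_3=RB_4f_2$. If $K\ge1/\epsilon$, then $K^d/n\ge\epsilon^2$. Lemmas 3 and 4 therefore give
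$$\mathbb E\|f_i\|_1^2\lessapprox(K^d/n)^i.\tag{13}$$

### A.3 Proof of the Upper Bound in Theorem 1

If $d=1$, append one independent stationary Brownian coordinate. We may thus assume $d\ge2$, so that $n^{-1/2}\le\epsilon^2$. We construct an estimator with risk $O(\epsilon^2)$. It uses eight folds, a fresh one for each empirical quantity below. Fix dyadic $K_0\asymp\epsilon^{-1}$ and $K_1\asymp\epsilon^{-2}$.

**Step 1: the prediction.** With $K=1/\epsilon$, let $\tilde f=\hat h+f_1+f_2$, and let $f$ be $\tilde f$ clipped to $[-1,2]$. From $h-\hat h=A^{-1}\xi$ and $A^{-1}=\hat A^{-1}+A^{-1}B\hat A^{-1}$,
$$h-\mathbb E\tilde f=A^{-1}(B\hat A^{-1})^2\xi+(\hat A^{-1}-R)(\xi+BR\xi)+\hat A^{-1}B(\hat A^{-1}-R)\xi.$$
The first term has norm $\lessapprox\epsilon^3$. The operators $BR$ and $\hat A^{-1}B$ are bounded on $L^2$. So (6) gives $\|h-\mathbb E\tilde f\|_0\lesssim\epsilon^2$. Together with Lemma 4(b) and (13), this yields
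$$\mathbb E\|\tilde f-h\|_0^2\lessapprox\epsilon^4,\qquad\mathbb E\|\tilde f\|_1^2\lesssim1.\tag{14}$$

Let $\pi$ be a bounded nonrandom function, and put $v=R^*\pi$. Then
$$\langle\pi,\tilde f-\mathbb E\tilde f\rangle=\xi_2'(v+R^*B^*v)+(B_3'f_1)(v).$$
Here $\|v\|_\infty+\|R^*B^*v\|_0\lesssim1$ and $\mathbb E\|f_1\|_2^2\lesssim1+K^{d+2}/n\lesssim1$. By Lemma 4 the variance is $O(1/n)$. Moreover, $|f-\tilde f|\le|\tilde f-h|^2$ pointwise, because $0\le h\le1$. Hence
$$\mathbb E|\langle\pi,f-h\rangle|\lesssim\epsilon^2.\tag{15}$$

**Step 2: the censoring hazard.** For a bounded process $Y$, not necessarily adapted, define its density $m_Y$ by $\langle m_Y,g\rangle=\mathbb E\int_0^XY_tg\,dt$. Its *histogram* at scale $K$ takes, on each cell $I$, the fold average of $|I|^{-1}\int_0^XY_t\mathbb 1_I\,dt$. The histogram has mean $\Pi_Km_Y$. By (5), its integrated variance is $O(K^d/n)$.

Lemma 2(b) and duality give $\|r-\Pi_Kr\|_0\lesssim1/K$. Let $\tilde r$ be the histogram of $Y=1$ at scale $K_0$, clipped to the known positive bounds on $r$. Then $\mathbb E\|\tilde r-r\|_0^2\lesssim\epsilon^2$. Let $\tilde\mu$ be the ordinary histogram estimate of $\mu_C$ at scale $K_0$.

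Define $\|g\|_*=\sum_{K\text{ dyadic}}K^{-1}\|\Pi_Kg\|_0$. Applying Lemma 2(b) to each $(\Pi_{2K}-\Pi_K)g$ gives
$$\sup_t\mathbb E\Big(\int_0^tg\,ds\Big)^2\lesssim\|g\|_*^2.\tag{16}$$
Now write
$$\frac{\tilde\mu}{\tilde r}-\bar c=\frac{\tilde\mu-\Pi_{K_0}\mu_C}{\tilde r}+\frac{\Pi_{K_0}\mu_C-\mu_C}{\tilde r}+\mu_C\Big(\frac1{\tilde r}-\frac1r\Big).$$
The $\Pi_K$-projection of the first term has expected squared norm $O\{\min(K,K_0)^{d+2}/n\}$. The second term is bounded and is annihilated by $\Pi_{K_0}$. The third has norm $O(\|\tilde r-r\|_0)$. Each term therefore has expected squared $*$-norm $O(\epsilon^2)$.

Let $\hat c$ minimize $\|\hat c-\tilde\mu/\tilde r\|_*$ among $[0,\Lambda]$-valued functions that are constant on cells at scale $K_0$. Comparison with $\Pi_{K_0}\bar c$ gives
$$\mathbb E\|\bar c-\hat c\|_*^2\lesssim\epsilon^2.\tag{17}$$

**Step 3: the correction.** Write $\Psi(f,c')=\mathbb E\Xi_1(f,c')$, with the arguments held fixed. Put
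$$\hat Q(t)=\exp\int_0^t\hat c\,ds,\qquad d\hat M=dN_C-\hat c\,dt,\qquad d\Gamma=\hat Q\,(dN_T+f\,d\hat M),$$
$$Y_t=\Gamma(X)-\Gamma(t)-\hat Q(t)f(t,L(t)).$$
The process $Y$ has a known bound. Differentiating (2) shows that the derivative of $\Psi(f,\cdot)$ at $\hat c$ is $m=m_Y$.

Write $m=m_0-fm_1$, where $m_0$ and $m_1$ are the bounded densities of $\Gamma(X)-\Gamma(t)$ and $\hat Q(t)$. In the notation of Lemma 2,
$$\langle m_0,g\rangle=\mathbb E\int_0^XG\,d\Gamma,\qquad\langle m_1,g\rangle=\mathbb E\Big\{\hat Q(X)G_X-\int_0^XG\hat Q\hat c\,dt\Big\}.$$
So Lemma 2(b) gives $\|m_i-\Pi_Km_i\|_0\lesssim1/K$ for $i=0,1$.

By Parseval's identity, a translation of parabolic length $1/K$ changes the extension of $\tilde f$ by $O(\|\tilde f\|_1/K)$ in $L^2$. Clipping is a contraction, so $\|f-\Pi_Kf\|_0\lesssim\|\tilde f\|_1/K$. Therefore
$$\|m-\Pi_Km\|_0\lesssim(1+\|\tilde f\|_1)/K.\tag{18}$$

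Let $u=m/r$. Divide the histogram of $Y$ at scale $K_0$ by $\tilde r$, and clip at the known bound on $Y$. The resulting $\hat u$ satisfies $\mathbb E\|\hat u-u\|_0^2\lesssim\epsilon^2$. Let $\tilde u$ be $\hat u$ plus the histogram at scale $K_1$ of the process $(Y-\hat u)/\tilde r$. The estimator is the last fold's average of
$$\Xi_1(f,\hat c)+\int_0^X\tilde u\,d\hat M,$$
clipped to $[0,1]$.

**Step 4: the error.** Let $\bar u$ be the mean of $\tilde u$ given the earlier folds, and put $g=\bar c-\hat c$. Before clipping, the error is $\mathcal T_1+\dots+\mathcal T_5$, where $\mathcal T_1$ is the centred average over the last fold and
$$\begin{aligned}
\mathcal T_2&=\langle\tilde u-\bar u,rg\rangle,&\mathcal T_3&=\langle\bar u-u,rg\rangle,\\
\mathcal T_4&=\Psi(f,\hat c)+\langle m,g\rangle-\Psi(f,\bar c),&\mathcal T_5&=\Psi(f,\bar c)-\theta.
\end{aligned}$$

First,
$$\mathbb E\mathcal T_1^2\lesssim n^{-1}(1+\mathbb E\|\tilde u\|_0^2)\lesssim n^{-1}+K_1^d/n^2\lesssim\epsilon^4.$$
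The term $\mathcal T_2$ is a centred average of the bounded variables $\int_0^X(Y-\hat u)\tilde r^{-1}\Pi_{K_1}(rg)\,dt$. Hence $\mathbb E\mathcal T_2^2\lesssim1/n$.

Since $\hat u$ and $\tilde r$ are constant on cells at scale $K_1$,
$$\bar u-u=(u-\hat u)\Big(\frac r{\tilde r}-1\Big)-\frac{(m-\Pi_{K_1}m)-\hat u(r-\Pi_{K_1}r)}{\tilde r}.$$
Cauchy–Schwarz and (18) give $\mathbb E|\mathcal T_3|\lesssim\epsilon^2$.

The Taylor remainder $\mathcal T_4$ is affine in $f$. Put $G_t=\int_0^tg\,ds$. When $f=h$, the process $H$ has compensator with bounded density
$$\rho_t=-Dh+b_t\cdot\nabla h+\lambda_t(1-h).$$
By (1), the remainder is then $-\mathbb E\int_0^X\hat Q(e^G-1-G)\rho_t\,dt$. Replacing $h$ by $f$ adds
$$-\mathbb E\int_0^X\hat Q(f-h)\{(e^G-1-G)(c_t-\hat c)-(e^G-1)g\}\,dt.$$
By (16), $|\mathcal T_4|\lesssim\|g\|_*^2+\|f-h\|_0\|g\|_*$. So (14) and (17) give $\mathbb E|\mathcal T_4|\lesssim\epsilon^2$.

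No Markov assumption has been used so far. On $\mathcal P_Q$, we have $\mathcal T_5=0$. On $\mathcal P_H$,
$$\mathcal T_5=\Psi(f,\bar c)-\Psi(h,\bar c)=\langle\pi,f-h\rangle,$$
where $\pi$ is the bounded nonrandom density of the process $(c_t-\bar c)\exp\int_0^t\bar c\,ds$. Now (15) completes the proof. ∎

### A.4 Proof of the Positive Statements in Theorem 2

Here $d\ge5$. By (3), $\tilde\theta-\theta=\mathcal T_1+\dots+\mathcal T_4$, where
$$\begin{aligned}
\mathcal T_1&=\mathbb P_1\varphi,&\mathcal T_2&=(\mathbb P_1-\mathbb E)\{\Xi_2(\hat h,\hat q)-\Xi_2(h,q)\},\\
\mathcal T_3&=\sum_{j=2}^4\mathbb EU_j-\langle\zeta,A^{-1}\xi\rangle,&\mathcal T_4&=\sum_{j=2}^4(U_j-\mathbb EU_j).
\end{aligned}$$

For $\mathcal T_2$, change one argument at a time. Lemma 4(a), which also holds with $q$ in place of $\hat q$, gives
$$n\mathbb E\mathcal T_2^2\lesssim\|\hat q-q\|_0^2+\|\hat h-h\|_0^2\lesssim\|\zeta\|_{-1}^2+\|\xi\|_{-1}^2\lessapprox\epsilon^2.$$

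For $\mathcal T_3$, expand
$$A^{-1}=\sum_{j=2}^4\hat A^{-1}(B\hat A^{-1})^{j-2}+A^{-1}(B\hat A^{-1})^3.$$
By (10), the last term contributes $\lessapprox\epsilon^5$. Independence gives $\mathbb EU_j=\langle\zeta,R(BR)^{j-2}\xi\rangle$. The truncation error of order $j$ therefore telescopes to
$$\sum_{i=0}^{j-2}\big\langle\{B^*(\hat A^*)^{-1}\}^i\zeta,\ (\hat A^{-1}-R)(BR)^{j-2-i}\xi\big\rangle.$$
For $j=2$, (6) bounds this by a constant times $K_2^{-2}=\epsilon^4$. For $j=3,4$, (6) and (10) give the bound $\lessapprox K_j^{-2}\epsilon^{j-2}=\epsilon^{4+2\eta}$. Thus $|\mathcal T_3|\lesssim\epsilon^4$.

For $\mathcal T_4$, fix $j$ and $K=K_j$. Put $v_1=R^*\zeta$ and $v_{i+1}=R^*B^*v_i$. Then $\|v_i\|_0\lessapprox\epsilon$ by (10). Lemma 1(c) bounds the $v_i$ in $W_p^{1,2}$, so they are uniformly Lipschitz for the parabolic distance. Integrating near a maximum gives $\|v_i\|_\infty^{d+4}\lesssim\|v_i\|_0^2$. Hence
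$$\|v_i\|_\infty^2\lessapprox\epsilon^{4/(d+4)}.\tag{19}$$
Centring one factor at a time gives
$$U_j-\mathbb EU_j=\zeta_1'(f_{j-1})+\sum_{i=1}^{j-2}(B'_{j+1-i}f_{j-1-i})(v_i)+\xi_2'(v_{j-1}).$$
The last term has second moment $o(1/n)$. We bound the other second moments by Lemma 4, (13) and (19).

*Order 2.* The first term contributes $\lesssim o(1/n)+K_2^{d-2}/n^2=o(1/n)+\epsilon^8$.

*Order 3.* The first term contributes at most a constant times
$$n^{-1}\mathbb E\|f_2\|_0^2\lessapprox n^{-1}\Big(\epsilon^2+\frac{K^{d-2}}n\Big)\frac{K^d}n=\epsilon^{6+d/2-d\eta}+\epsilon^{9-2(d-1)\eta}.$$
Both exponents exceed 8. In the middle term, split $f_1=R\xi+R\xi_2'$. The first part contributes $o(1/n)$ by Lemma 4(c), since $\|R\xi\|_2\lesssim1$. By Lemma 4(e), the second contributes $\lessapprox\epsilon^2K^d/n^2=\epsilon^{6+d/2-d\eta}$.

*Order 4.* Here $K^d/n=\epsilon^{2-d\eta}$, so the first term contributes $o(1/n)$. We have $\|f_i\|_2\le2K\|f_i\|_1$. Each middle term therefore contributes
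$$\lessapprox n^{-1}\epsilon^{4/(d+4)}K^{d+2}/n=n^{-1}\epsilon^{4/(d+4)-(d+2)\eta}.$$
The last exponent is positive, so this too is $o(1/n)$.

Altogether, $\mathbb E(\tilde\theta-\theta-\mathbb P_1\varphi)^2\lesssim\epsilon^8+o(1/n)$. Lemma 1(d) bounds the moments of $\varphi$. Averaging over the rotations proves the upper bound in (a). When $d=5$, we have $\epsilon^8=n^{-8/7}=o(1/n)$, which proves (b).

If $\lambda\ge1/4$, then
$$\mathbb E\varphi^2\ge\int_\Omega r\lambda(1+q)^2(1-h)^2\gtrsim1,$$
because $q$ is uniformly Hölder and vanishes at $t=0$. The Berry–Esseen theorem now gives the positive part of (c). ∎

### A.5 Proof of the Lower Bounds

We test one law against a mixture, as in Robins et al. (2009). One construction, with a switch $\iota\in\{0,1\}$, gives both rates.

**Construction.** Let $b=0$ and $\nu=1$, and let $K\ge2$ be dyadic. For each cell $I$ in the first half of the time interval, let $\phi_I$ equal $+1$ and $-1$ on the two halves of $I$ obtained by bisecting its first spatial coordinate, and zero elsewhere. With independent $\beta_I$ uniform on $[-1,1]$, put
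$$g_\beta=\tfrac12\sum_I\beta_I\phi_I,\qquad G_\beta=\int_0^{1/2}g_\beta\,dt.$$
For $t\le1/2$, take $\lambda=(1+g_\beta)/2$ and $c=(1-g_\beta)/2$. Afterwards take $c=0$. Given the path and $T>1/2$, let $T$ have the constant density $\{1+\iota\tanh(KG_\beta)\}/4$ on $(1/2,1]$.

All hazards are at most one, and the resulting law $P_\beta$ belongs to $\mathcal P_Q$. If $\iota=0$, it also belongs to $\mathcal P_H$ and has $\lambda\ge1/4$. Write $P_0$ for the law with $\beta=0$.

We use Gaussian concentration (Boucheron et al., 2013, Theorem 5.5). A uniform variable on $[-1,1]$ is a 1-Lipschitz function of a standard Gaussian. Hence a centred $a$-Lipschitz function $F$ of $\beta$ satisfies $\mathbb Ee^{sF}\le e^{s^2a^2/2}$. By Lemma 2(b),
$$\|g_\beta-g_{\beta'}\|_0+K\,\mathbb E|G_\beta-G_{\beta'}|\lesssim K^{-(d+2)/2}|\beta-\beta'|.\tag{20}$$

**Indistinguishability.** The total hazard in the first half is one under every law. The likelihood ratio $\ell_\beta=dP_\beta/dP_0$ therefore equals

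- $1\pm g_\beta(Z)$ for an early failure or censoring;
- $1+\iota\tanh(KG_\beta)$ for a late failure;
- $1-\iota\tanh(KG_\beta)/7$ for a survivor.

Thus $\ell_\beta-1$ is odd in $\beta$ and bounded by one. For fixed $\beta'$, the function $F(\beta,\beta')=\mathbb E_0(\ell_\beta-1)(\ell_{\beta'}-1)$ is odd in $\beta$. By (20) it is $O(K^{-(d+2)/2})$-Lipschitz. Consequently, for an independent copy $\beta'$,
$$1+\chi^2(\mathbb E_\beta P_\beta^n,P_0^n)=\mathbb E(1+F)^n\le\mathbb Ee^{nF}\le\exp\{O(n^2K^{-d-2})\}.$$
For a small fixed $\sigma>0$, choose $K\asymp(n/\sigma)^{2/(d+2)}$. The total variation distance between the mixture and $P_0^n$ is then $O(\sigma)$.

**Separation.** We have
$$1-\theta_\beta=\tfrac18e^{-1/4}\,\mathbb E\big[e^{-G_\beta/2}\{7-\iota\tanh(KG_\beta)\}\big].$$
Averaging over the symmetric prior gives
$$\mathbb E_\beta(\theta_0-\theta_\beta)=\tfrac18e^{-1/4}\,\mathbb E\big[7\{\cosh(G_\beta/2)-1\}+\iota\sinh(G_\beta/2)\tanh(KG_\beta)\big].\tag{21}$$

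Let $\tau_I=\int_0^1\phi_I\,dt$. On every path, $\sum_I\tau_I^2\le K^{-2}$, so $\mathbb E(KG_\beta)^4\lesssim1$. By Brownian scaling, the path stays in one half of $I$ throughout its time slab with probability $\gtrsim K^{-d}$. Hence $\sum_I\mathbb E\tau_I^2\gtrsim K^{-2}$, and $\mathbb E(KG_\beta)^2\gtrsim1$.

By the Paley–Zygmund inequality, $|KG_\beta|$ exceeds a positive constant with probability bounded below. Both terms in (21) are nonnegative, so (21) is $\gtrsim K^{\iota-2}$. By (20), the prior standard deviation of $\theta_\beta$ is $O(K^{\iota-2-d/2})$. Therefore, with prior probability tending to one,
$$\theta_0-\theta_\beta\ge\kappa(\sigma/n)^{2(2-\iota)/(d+2)},\tag{22}$$
where $\kappa>0$ does not depend on $\sigma$.

**Conclusion.** Take $\sigma$ small enough that the total variation distance is below $1/4$. Thresholding an estimator halfway across the gap (22) gives a test whose two error probabilities sum to at least $3/4$. Its maximal risk is thus at least a constant times the gap. This gives $n^{-4/(d+2)}$ on $\mathcal P_H\cap\mathcal P_Q$ when $\iota=0$, and $n^{-2/(d+2)}$ on $\mathcal P_Q$ when $\iota=1$.

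The bound $n^{-1/2}$ follows by comparing $P_0$ with the law in which $\iota=0$ and $g_\beta$ is replaced by the constant $n^{-1/2}/2$.

For $\mathcal P$, take $\iota=0$ and replace $g_\beta(t,L(t))$ by $g_\beta(0,L(0))$. Then (21) is a positive constant, while the Lipschitz constants of $F$ and $\theta_\beta$ are $O(K^{-d/2})$. Letting $K\to\infty$ for fixed $n$ gives $\mathcal R_n(\mathcal P)\gtrsim1$.

Finally, let $d\ge6$ and $\iota=0$, and suppose that an estimator has the property in Theorem 2(c). Consider the event $\{\hat\theta\le\theta_0-\kappa\sqrt{\sigma/n}\}$. By (22), its probability under the mixture is at least $1/2-o(1)$. Under $P_0^n$, its probability tends to $\Phi(-\kappa\sqrt\sigma/s_{P_0})$. For small $\sigma$, the limiting difference is at least a positive constant times $\sqrt\sigma$. This contradicts the total variation bound $O(\sigma)$. ∎
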